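# When are conditional exponential families typically faithful?

Claude

*Autonomous unpublished manuscript*

## Abstract

Boeken, Forré and Mooij proved that a Bayesian network of analytically parametrised conditional exponential families is faithful for typical parameter values if it has one faithful parameter and is sufficiently regular. One of their conditions is that the joint distributions lie in a regular exponential family. We show that this condition cannot be dropped. For every closed set $S\subseteq\mathbb R$ we construct a three-vertex chain, with smooth positive densities, that is unfaithful exactly when the slope of its last mechanism lies in $S$. That mechanism is a logistic regression with a fixed offset on a covariate with Gaussian tails.

We then find the tail condition that can replace the joint assumption. Suppose that the sufficient statistics exceed $r$ with probability at most $H(r)$, locally uniformly in the parameter, and that $\int^\infty r^{-2}\log\log(1/H(r))\,dr=\infty$. For analytic natural parameters on a connected open parameter set, one faithful parameter then forces the unfaithful ones to form a closed null set. The condition is sharp: our construction works for every atomless covariate law for whose upper tail the integral converges.

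Finally, networks of linear Gaussian and logistic regressions, with all parameters free and no offsets, are typically faithful over every DAG, although in general neither criterion covers them.

## 1 Introduction

Given a parametrised family of Bayesian networks over a DAG $G$, a parameter is *faithful* if every conditional independence in its distribution comes from a $d$-separation in $G$. The usual guarantees for constraint-based causal discovery assume faithfulness, and the usual defence of this assumption is that it rarely fails. Spirtes et al. (1993) and Meek (1995) showed that the unfaithful parameters of linear Gaussian and of discrete networks have Lebesgue measure zero. Both results were recently generalised to conditional exponential families, which we define in Section 2.

**Theorem 1** (Boeken et al., 2026, Theorem 8). *Consider a conditional exponential family parametrisation with real-valued variables, in which each vertex has an open connected parameter set and an analytic natural parameter with open image. Assume that every marginal density is continuous outside a null set that does not depend on the parameter, and that the joint densities lie in a regular exponential family. If some parameter is faithful, then the faithful parameters are open and dense, and the unfaithful ones have Lebesgue measure zero.*

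The assumption on the joint densities is restrictive. It excludes logistic regression on a Gaussian covariate, because the functions $x\mapsto\log(1+e^{\beta x})$ span an infinite-dimensional space. One might expect it to be an artefact of the proof, since the joint density is analytic in the parameter without it. Our main result, Theorem 2, shows otherwise:

> **Every closed set of slopes is the exact set of unfaithful slopes of some chain $Z\to X\to Y$ of conditional exponential families, in which $X$ has Gaussian tails and $Y$ is a logistic regression on $X$ with a fixed smooth offset.**

These chains meet all other regularity assumptions of Theorem 1. Their unfaithful parameters can fill an open set while faithful parameters exist. They can also be nowhere dense and yet have positive measure.

The failure arises when an unbounded covariate is integrated out, so we ask how thin the tails must be to prevent it. The answer lies far beyond Gaussian decay. In Theorem 3 we show that, in place of the assumptions on the joint and marginal densities, it suffices that a tail bound $H$ on the sufficient statistics satisfies
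$$\int^\infty\frac{\log\log(1/H(r))}{r^2}\,dr=\infty .$$
This holds for $H(r)=\exp(-e^{r/\log r})$ and fails for $H(r)=\exp(-e^{r/(\log r)^2})$. For chains of the above form, with any symmetric atomless base law for the covariate, the condition is also necessary for typicality under every choice of the remaining ingredients (Corollary 1).

The offset in our example matters. In Theorem 4 we show that ordinary networks of linear Gaussian and logistic regressions are typically faithful, for every DAG and every assignment of types to the vertices.

To our knowledge, Theorem 1 is the most general earlier result of this kind. Related work measures the parameters that are close to unfaithful (Uhler et al., 2013) or studies nonparametric cancellations of directed paths (arXiv:2612.35099). The $\log\log$ integral is classical in the theory of quasi-analytic functions (Levinson, 1940; Beurling, 1989; Dyn'kin, 1993), and the analytic principle behind Theorem 3 belongs to that theory. Our contribution is to carry it over to conditional independence, and to attain the threshold inside a regression model with a prescribed covariate law. Approximation by sums of logistic functions goes back to Cybenko (1989), but we need an exact representation under this constraint.

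Section 2 fixes the definitions. Section 3 gives the construction, Section 4 the matching sufficient condition, and Section 5 the result on Gaussian–logistic networks. Section 6 discusses the consequences.

## 2 Technical prerequisites

Let $G=(V,E)$ be a DAG with $n$ vertices. Each vertex $v$ has a standard Borel space $\mathcal X_v$ with a $\sigma$-finite measure $\mu_v$, and densities are taken with respect to products of these measures. We write $\sigma(y)=1/(1+e^{-y})$ for the logistic function, and $|A|$ for the Lebesgue measure of a set $A$.

**Definition 1.** A *conditional exponential family parametrisation* consists of an open connected set $\Theta\subseteq\mathbb R^d$ and conditional densities
$$p_\theta(x_v\mid x_{\mathrm{pa}(v)})=b_v(x_v,x_{\mathrm{pa}(v)})\exp\Big(\eta_v(\theta)^\top t_v(x_v,x_{\mathrm{pa}(v)})-A_v(\theta,x_{\mathrm{pa}(v)})\Big).$$
Here $b_v\ge0$ and the *sufficient statistic* $t_v$ are measurable, $\eta_v:\Theta\to\mathbb R^{k_v}$ is real analytic, and $A_v$ is a finite normalising term. We write $\mathbb P_\theta$ for the joint distribution. The parametrisation is *typically faithful* if its unfaithful parameters form a closed Lebesgue null subset of $\Theta$.

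A closed null set is nowhere dense, so this is the conclusion of Theorem 1.

It suffices to check faithfulness on single vertices. A network is unfaithful if and only if $X_a\perp\!\!\!\perp X_b\mid X_C$ for some vertices $a,b\notin C$ that are $d$-connected given $C$. As in Boeken et al. (2026), we allow $a=b$. In that case the independence says that $X_a$ is almost surely a function of $X_C$. All $\mathbb P_\theta$ have the same null sets, so this holds for all parameters or for none.

For $a\ne b$ and a distribution $\mathbb P$ with density $p$, put
$$\Delta(\mathbb P)=\int\Big|p(x_a,x_b,x_C)-\frac{p(x_a,x_C)\,p(x_b,x_C)}{p(x_C)}\Big|\,d\mu ,$$
with $0/0=0$. Then $\Delta(\mathbb P)=0$ if and only if $X_a\perp\!\!\!\perp X_b\mid X_C$. The following is a quantitative form of the closedness theorem of Lauritzen (2024).

**Lemma 1.** $|\Delta(\mathbb P)-\Delta(\mathbb Q)|\le 8\,d_{TV}(\mathbb P,\mathbb Q)$.

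*Proof.* Denote marginal and conditional densities by subscripts. Then
$$p_{aC}\,p_{b|C}-q_{aC}\,q_{b|C}=(p_{aC}-q_{aC})p_{b|C}+q_{a|C}\big[(q_C-p_C)p_{b|C}+p_{bC}-q_{bC}\big].$$
This has $L^1$ norm at most $3\|p-q\|_1$. Add $\|p_{abC}-q_{abC}\|_1$ and use $\|p-q\|_1=2d_{TV}(\mathbb P,\mathbb Q)$. ∎

**Definition 2.** For a non-increasing, right-continuous $H:[0,\infty)\to[0,1]$, let
$$\Lambda(H)=\int_1^\infty\log\Big(1+\log\frac1{H(r)}\Big)\frac{dr}{r^2}\in[0,\infty].$$

Replacing $H$ by $\min(1,CH)$, for a constant $C\ge1$, changes the integrand's numerator by a bounded amount. It therefore does not affect whether $\Lambda(H)$ is finite.

**Lemma 2.** *Let $M>1$ and $r_j=\inf\{r\ge1:H(r)\le\exp(-M^j)\}$ for $j\ge0$. Then $\Lambda(H)<\infty$ if and only if $\sum_j1/r_j<\infty$.*

*Proof.* For $r\geq1$, let $N(r)$ be the number of $j$ with $r_j\le r$. This is the number of $j\geq0$ with $M^j\le\log(1/H(r))$. It differs from $\log(1+\log(1/H(r)))/\log M$ by a bounded amount, or both are infinite. Finally, $\sum_j1/r_j=\int_1^\infty N(r)r^{-2}\,dr$. ∎

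## 3 Logistic regression with an offset

Let $\nu$ be a probability measure on $\mathbb R$. Let $h,t,o:\mathbb R\to\mathbb R$ be measurable, with $|h|\le1/2$ and $t$ bounded. We consider the chain $Z\to X\to Y$ with $Z\in\{-1,1\}$, $Y\in\{0,1\}$ and
$$
\begin{aligned}
\mathbb P(Z=1)&=\sigma(\zeta),\\
\mathbb P(X\in dx\mid Z=z)&\propto(1+zh(x))\,e^{\xi t(x)}\,\nu(dx),\\
\mathbb P(Y=1\mid X=x)&=\sigma(\beta x+o(x)).
\end{aligned}\tag{1}
$$
This is a conditional exponential family parametrisation. Its natural parameters are $(\zeta,\xi,\beta)\in\mathbb R^3$, and its sufficient statistics are $\mathbf 1\{z=1\}$, $t(x)$ and $xy$. The *offset* $o$ enters through $b_Y(y,x)=e^{y\,o(x)}$. The parameters $\zeta$ and $\xi$ are included so that every vertex carries a genuine family.

**Theorem 2.** *Let $\nu$ be atomless, and suppose that $H(r)=\nu((r,\infty))$ satisfies $\Lambda(H)<\infty$. For every closed $S\subseteq\mathbb R$ there are $C^\infty$ functions $h,t,o$, with $t$ not $\nu$-a.e. constant, such that the network (1) is unfaithful at $(\zeta,\xi,\beta)$ if and only if $\beta\in S$.*

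The proof rests on the following representation, which we establish in Section 3.1.

**Proposition 1.** *Under the assumptions of Theorem 2, there is an $r_*>1$ with $\nu((1,r_*))>0$, and there are smooth functions $h:\mathbb R\to[-\frac12,\frac12]$ and $u:\mathbb R\to\mathbb R$ vanishing on $(-\infty,r_*]$, such that $\int h\,d\nu=0$ and the function*
$$f(\beta)=\int\sigma\big(x(\beta-u(x))\big)\,h(x)\,\nu(dx)$$
*has zero set exactly $S$.*

*Proof of Theorem 2.* Take $h$ and $u$ from Proposition 1 and put $o(x)=-xu(x)$. Let $t$ be smooth, positive on $(1,r_*)$ and zero elsewhere. Since $th=0$ and $\int h\,d\nu=0$, the normalising constant of the second mechanism is $N(\xi)=\int e^{\xi t}d\nu$ for both values of $z$. Hence
$$\mathbb P(Y=1\mid Z=1)-\mathbb P(Y=1\mid Z=-1)=\frac{2f(\beta)}{N(\xi)}.$$
So the $d$-connected variables $Z$ and $Y$ are independent if and only if $\beta\in S$.

Now let $\beta\notin S$. Neither $h$ nor $\beta x+o(x)$ is $\nu$-a.e. constant, since either would give $f(\beta)=0$. The joint density with respect to $\nu$ and the counting measures is strictly positive. It is the product of a function of $(z,x)$ and a function of $(x,y)$, and neither of these factorises further. Therefore $Z$ and $X$ are dependent, both marginally and given $Y$. Likewise $X$ and $Y$ are dependent, both marginally and given $Z$. By positivity, no variable is a function of the others. This covers all $d$-connections of the chain. ∎

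**Example 1.** Let $\nu$ be the standard normal law, for which $\Lambda(H)<\infty$. All marginal densities are then smooth and positive, and $X$ is exactly standard normal at $\zeta=\xi=0$. For $S\neq\mathbb R$, every assumption of Theorem 1 holds except the one on the joint densities.

- a) For $S=\mathbb R\setminus(0,\varepsilon)$, faithful parameters exist, but every slope outside an interval of length $\varepsilon$ is unfaithful.
- b) Let $S$ be the complement of an open set of measure at most $\varepsilon$ that contains $\mathbb Q$. The faithful parameters are then open and dense, while the faithful slopes have measure at most $\varepsilon$.

### 3.1 Exact representation by logistic functions

We work with the derivative in $\beta$. For $x>0$, the derivative of $\beta\mapsto\sigma(x\beta)$ is the logistic density
$$\ell_x(\beta)=\frac{x}{4\cosh^2(x\beta/2)},\qquad\text{with Fourier transform}\qquad\widehat\ell_x(\omega)=\frac{\pi\omega/x}{\sinh(\pi\omega/x)}.$$

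For $s>0$, let $\mathcal A_s$ be the Banach space of functions $g$ that are holomorphic on the strip $|\operatorname{Im}z|<\pi/s$, are real on $\mathbb R$, and have
$$\|g\|_s=\sup_{|y|<\pi/s}\int|g(w+iy)|\,dw<\infty .$$
Point evaluations are continuous on $\mathcal A_s$, by the mean value property. For $s'\ge s$ we have $\|g\|_{L^1(\mathbb R)}\le\|g\|_{s'}\le\|g\|_s$.

Since $|\cosh(a+ib)|^2=\cosh^2a-\sin^2b$, we have $|\ell_x(w+iy)|\le2\ell_x(w)$ for $|y|\le\pi/(2x)$. Thus, for $0<x\le s/2$ and $u\in\mathbb R$,
$$\Phi(x,u):=\ell_x(\cdot-u)\in\mathcal A_s\qquad\text{and}\qquad\|\Phi(x,u)\|_s\le2. \tag{2}$$
By dominated convergence, $\Phi$ is continuous on this range.

First we write a holomorphic function as a signed mixture of logistic densities of one given steepness.

**Lemma 3.** *Let $g\in\mathcal A_s$ and $x>s$. The function $\kappa_x(u)=\frac12\int_{-1}^1g(u+i\pi y/x)\,dy$ is real, and it satisfies $\|\kappa_x\|_{L^1}\le\|g\|_s$ and $\ell_x*\kappa_x=g$ on $\mathbb R$.*

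*Proof.* The function is real because $g(\bar z)=\overline{g(z)}$, and the norm bound follows from Fubini's theorem. By Cauchy's theorem, $u\mapsto g(u+iy)$ has Fourier transform $e^{-\omega y}\widehat g(\omega)$. The vertical sides of the contour vanish along a sequence, because $g$ is integrable over the strip. Averaging gives $\widehat\kappa_x=\widehat g/\widehat\ell_x$. ∎

In the network, each covariate value $x$ is allowed only one shift $u(x)$, not a mixture of shifts. The next lemma removes the mixture at the cost of a small error, by the chattering argument of control theory (Young, 1969). The error is again holomorphic, so larger covariate values will be able to absorb it.

**Lemma 4.** *Let $B=(s,s')$ with $0<s<s'<\infty$ and $\nu(B)>0$. Let $g\in\mathcal A_s$ satisfy $\|g\|_s\le\nu(B)/2$, and let $\delta>0$. There are smooth functions $u$ and $h$, compactly supported in $B$, with $|h|\le1/2$ and*
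$$\Big\|g-\int_B\Phi(x,u(x))\,h(x)\,\nu(dx)\Big\|_{2s'}\le\delta .$$

*Proof.* Define the signed measure $m(dx,du)=\nu(B)^{-1}\kappa_x(u)\,du\,\nu(dx)$ on $B\times\mathbb R$. By Lemma 3 we have $g=\int\Phi\,dm$, as a Bochner integral in $\mathcal A_{2s'}$. Moreover $|m|(I\times\mathbb R)\le\nu(I)/2$ for every interval $I\subseteq B$.

Choose $U$ such that $|m|$ has mass at most $\delta/16$ outside $B\times[-U,U]$. By uniform continuity, we can cut $B\times[-U,U]$ into a finite grid of rectangles $I_i\times J_l$, on each of which $\Phi$ varies by at most $\delta/4$. Put $m_{il}=m(I_i\times J_l)$ and pick $u_l\in J_l$.

We have $\sum_l2|m_{il}|\le\nu(I_i)$, and $\nu$ is atomless. So $I_i$ contains disjoint intervals $I_{il}$ with $\nu(I_{il})=2|m_{il}|$. Set $u=u_l$ and $h=\frac12\operatorname{sign}(m_{il})$ on $I_{il}$, and $u=h=0$ elsewhere. For any $x_i\in I_i$, both $\int_{I_i\times J_l}\Phi\,dm$ and $\int_{I_{il}}\Phi(x,u_l)h\,d\nu$ lie within $\frac\delta4|m|(I_i\times J_l)$ of $m_{il}\Phi(x_i,u_l)$. As $|m|$ has total mass at most $1/2$, the total error is at most $\delta/8+\delta/4$.

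Finally, modify $u$ and $h$ near their finitely many jumps and near the endpoints of $B$, so that they become smooth and compactly supported in $B$. This can be done on a set of $\nu$-measure at most $\delta/4$. By (2), it adds at most $\delta/2$ to the error. ∎

From now on, let $r_j$ be as in Lemma 2 with $M=2$, so that $\sum_j1/r_j<\infty$. The function $H$ is continuous, and it is positive because $\Lambda(H)<\infty$. Fix $j_0\geq0$ with $\exp(-2^{j_0})<H(1)$. For $j\ge j_0$ we have $H(r_j)=\exp(-2^j)$, and $r_j$ increases strictly to infinity. The blocks $B_j=(r_j,r_{j+1})$ satisfy
$$\nu(B_j)\ge\tfrac12\exp(-2^j). \tag{3}$$

Next we construct bump functions that can be split over these blocks. As in the classical construction of non-quasi-analytic functions (Hörmander, 1983, Section 1.3), they are infinite convolutions.

**Lemma 5.** *For every $\beta_0\in\mathbb R$ and $\rho>0$, there is a smooth $\varphi\ge0$ with support in $[\beta_0-\rho,\beta_0+\rho]$ and $\varphi(\beta_0)>0$, such that*
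$$\varphi'=\sum_{j\ge j_0}g_j\ \text{ in }L^1(\mathbb R),\qquad g_j\in\mathcal A_{r_j},\qquad\sup_j\,\exp(2^j)\,\|g_j\|_{r_j}<\infty .$$

*Proof.* Let $\gamma_j$ be the centred normal density with standard deviation $2^{-j/2}/r_j$. Let $\psi_j$ be $\gamma_j$ conditioned on $[-5/r_j,5/r_j]$, and put $\epsilon_j=\psi_j-\gamma_j$. Then
$$\|\gamma_j\|_{r_j}=\exp(\pi^22^{j}/2)\le\exp(5\cdot2^j),\qquad\|\epsilon_j\|_{L^1}\le2\exp(-12.5\cdot2^j)\le1 .$$
Let $\Psi_k$ be the law of the sum of independent variables with densities $\psi_k,\psi_{k+1},\dots$. It is supported within distance $5\sum_{j\ge k}1/r_j$ of zero. Fix $k\ge j_0$ such that this distance is less than $\rho/2$. Iterating the identity $\Psi_j=\gamma_j*\Psi_{j+1}+\epsilon_j*\Psi_{j+1}$ gives
$$\Psi_k=\sum_{j\ge k}\epsilon_k*\dots*\epsilon_{j-1}*\gamma_j*\Psi_{j+1},$$
since the remainder after term $j$ has norm at most $\|\epsilon_j\|_{L^1}$.

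Let $\varphi_0$ be smooth, positive on $(\beta_0-\rho/2,\beta_0+\rho/2)$ and zero elsewhere. Put $\varphi=\varphi_0*\Psi_k$. For $j\geq k$, let $g_j$ be the convolution of $\varphi_0'$ with term $j$ of the series, and let $g_j=0$ for $j<k$. Then $g_j\in\mathcal A_{r_j}$, and for $j>k$,
$$\|g_j\|_{r_j}\le\|\varphi_0'\|_{L^1}\,\|\epsilon_{j-1}\|_{L^1}\,\|\gamma_j\|_{r_j}\le2\|\varphi_0'\|_{L^1}\exp(-2^j).\qquad∎$$

*Proof of Proposition 1.* Choose countably many functions $\varphi_k$ from Lemma 5, supported in $\mathbb R\setminus S$, whose sets of positivity cover $\mathbb R\setminus S$. Put $F=\sum_kc_k\varphi_k$, with weights $c_k>0$. For small enough weights, $F$ is absolutely continuous, vanishes at $\pm\infty$ and has zero set $S$. By (3), we can also ensure that
$$F'=\sum_{j\ge j_0}g_j\ \text{ in }L^1(\mathbb R),\qquad\|g_j\|_{r_j}\le\nu(B_j)/4 .$$

We treat the blocks in increasing order. Let $k(j)>j$ be the first index with $r_{k(j)}\ge2r_{j+1}$. The error $e_j$ made on block $j$ is passed on to block $k(j)$. So the target on block $j$ is
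$$G_j=g_j+\sum_{i:\,k(i)=j}e_i .$$
Lemma 4 provides $u_j$ and $h_j$, supported in $B_j$, such that
$$e_j:=G_j-\int_{B_j}\Phi(x,u_j(x))\,h_j(x)\,\nu(dx)\qquad\text{satisfies}\qquad\|e_j\|_{2r_{j+1}}\le2^{-j-3}\nu(B_{k(j)}).$$
The lemma applies at every stage, because inductively
$$\|G_j\|_{r_j}\le\nu(B_j)/4+\sum_{i\geq0}2^{-i-3}\nu(B_j)=\nu(B_j)/2 .$$

Put $u=\sum_ju_j$, $h=\sum_jh_j$ and $r_*=r_{j_0}$. The supports are disjoint and locally finite, so $u$ and $h$ are smooth and $|h|\le1/2$. All the series converge absolutely in $L^1(\mathbb R)$, and each error is subtracted once and added once. Hence
$$\int\ell_x(\beta-u(x))\,h(x)\,\nu(dx)=F'(\beta)\quad\text{for almost every }\beta .$$
Integrating over $(-\infty,\beta]$ gives $f=F$. Integrating over $\mathbb R$ gives $\int h\,d\nu=0$. ∎

## 4 Sufficient statistics with thin tails

We now show that the convergence of $\Lambda$ is needed for such examples, whatever the graph and the mechanisms. For a compact set $K\subseteq\Theta$, define
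$$H_K(r)=\sup_{\theta\in K}\mathbb P_\theta\Big(\max_{v\in V}\|t_v(X_v,X_{\mathrm{pa}(v)})\|>r\Big).$$
This function is non-increasing and lower semicontinuous, hence right-continuous.

**Theorem 3.** *Consider a conditional exponential family parametrisation with $\Lambda(H_K)=\infty$ for every compact $K\subseteq\Theta$. For all $a,b\notin C$, the set of parameters with $X_a\perp\!\!\!\perp X_b\mid X_C$ is either all of $\Theta$ or a closed null set. In particular, if some parameter is faithful, then the parametrisation is typically faithful.*

The proof uses Lemmas 6 and 8 of Section 4.1.

*Proof.* The case $a=b$ was settled in Section 2, so let $a\ne b$. Put $N=\{\theta:\Delta(\mathbb P_\theta)=0\}$. This set is closed, by Lemmas 1 and 6.

We first claim that a compact line segment $K\subseteq\Theta$ lies in $N$ as soon as it meets $N$ in positive length. Identify $K$ with an interval $J$. Define $r_j$ from $H_K$ as in Lemma 2, with $M=8$. Then all $r_j$ are finite and $\sum_j1/r_j=\infty$. Put
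$$\varepsilon_j=\exp(-8^j),\qquad E_j=\{s\in J:\Delta(\mathbb P_s)\le\varepsilon_j\}.$$
The sets $E_j$ decrease, and they all contain $N\cap J$.

Call a closed subinterval of $J$ a *window*. By Lebesgue's density theorem, there is a $\delta_*>0$ such that for every $\delta\le\delta_*$, some window of length $\delta$ is at least half filled by $N$. Let $c_1,c_2$ be the constants of Lemma 8, and put $\delta_j=\min(\delta_*,c_1/r_j)$. Then $\sum_j\delta_j=\infty$.

For large $j$ we have $c_2(2\varepsilon_j)^{1/4}\le\varepsilon_{j-1}$. Since $H_K(r_j)\le\varepsilon_j$, Lemma 8 then says that every window of length $\delta_j$ that is at least half filled by $E_j$ is contained in $E_{j-1}$. There are two possibilities.

- Every window of length $\delta_j$ is at least half filled by $E_j$. Then $E_{j-1}=J$.
- Some window is less than half filled. Sliding it towards a window that is at least half filled, we find one that is exactly half filled. Then $|E_{j-1}|\ge|E_j|+\delta_j/2$.

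Since $J$ has finite length and $\sum_j\delta_j=\infty$, the first possibility occurs for infinitely many $j$. So $\Delta$ vanishes on $J$, which proves the claim.

Now suppose that $N$ has positive measure in a closed box $Q\subseteq\Theta$. Applying Fubini's theorem and the claim in one coordinate direction after another gives $Q\subseteq N$. Thus, if $N$ is not null, its interior is non-empty. The interior is also closed in $\Theta$, because every box around one of its limit points meets $N$ in positive measure. By connectedness, $N=\Theta$.

The last statement follows by taking the union over the finitely many $d$-connections. ∎

Theorems 2 and 3 together settle the chain (1) for each symmetric atomless base law separately.

**Corollary 1.** *Let $\nu$ be symmetric and atomless, and let $H(r)=\nu((r,\infty))$. The following are equivalent:*

1. *every parametrisation (1) with base law $\nu$ that has a faithful parameter is typically faithful;*
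2. $\Lambda(H)=\infty$.

*Proof.* On a compact parameter set, the law of $X$ is at most a constant times $\nu$. The statistics of $Z$ and $X$ are bounded, and $|xy|\le|x|$. So $H_K(r)$ is at most a constant times $H(r)$ for large $r$, and Theorem 3 shows that 2 implies 1. If $\Lambda(H)<\infty$, then Theorem 2 with $S=[0,1]$ refutes 1. ∎

**Remark 1.** Theorem 3 needs no continuity of the densities, and it allows vertices to share parameters. It covers all parametrisations with bounded sufficient statistics, such as logistic regressions on bounded covariates with arbitrary offsets. It does not contain Theorem 1, because $\Lambda(H_K)$ is finite for linear Gaussian networks.

### 4.1 Approximate conditional independence propagates

We approximate the model near $\theta_0$ by tilting $\mathbb P_{\theta_0}$ with truncated statistics. Fix $r\ge1$ and let $\tilde t_v=t_v\mathbf 1\{\|t_v\|\le r\}$. For complex vectors $\gamma=(\gamma_v)_{v\in V}$ with $\|\gamma_v\|\le1/(4r)$, define
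$$q_\gamma(x)=\prod_{v\in V}p_{\theta_0}(x_v\mid x_{\mathrm{pa}(v)})\,\frac{\exp(\gamma_v^\top\tilde t_v)}{\mathbb E_{\theta_0}[\exp(\gamma_v^\top\tilde t_v)\mid x_{\mathrm{pa}(v)}]}.$$
Each numerator and denominator lies within $e^{1/4}-1<1/3$ of $1$. So $q_\gamma(x)$ is holomorphic in $\gamma$, and
$$2^{-n}p_{\theta_0}\le|q_\gamma|\le2^np_{\theta_0}. \tag{4}$$
For real $\gamma$, it is the density of a Bayesian network $\mathbb Q_\gamma$.

**Lemma 6.** *Let $\theta_0,\theta\in K$, and suppose that $\gamma_v=\eta_v(\theta)-\eta_v(\theta_0)$ has norm at most $1/(4r)$ for every $v$. Then*
$$d_{TV}(\mathbb P_\theta,\mathbb Q_\gamma)\le n(1+2^n)H_K(r).$$
*Under the assumption of Theorem 3, the map $\theta\mapsto\mathbb P_\theta$ is continuous in total variation.*

*Proof.* Fix the parent values of $v$. The conditional densities of $X_v$ in the two networks are proportional on the set $\{\|t_v\|\le r\}$. Their total variation distance is therefore at most the sum of the two conditional probabilities of $\{\|t_v\|>r\}$.

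Couple the networks along a topological order, using maximal couplings as long as they agree. By (4), the first disagreement occurs at $v$ with probability at most
$$\mathbb P_\theta(\|t_v\|>r)+\mathbb Q_\gamma(\|t_v\|>r)\le(1+2^n)H_K(r).$$
Summing over $v$ gives the bound.

For continuity, let $K$ be a closed ball around $\theta_0$. For fixed $r$, dominated convergence gives $\mathbb Q_\gamma\to\mathbb P_{\theta_0}$ in total variation as $\theta\to\theta_0$. Moreover $\Lambda(H_K)=\infty$ implies $H_K(r)\to0$ as $r\to\infty$. ∎

The next lemma is a standard estimate for analytic functions; see Vessella (1999) for general versions. We use the Remez inequality (Borwein and Erdélyi, 1995, Section 5.1) in the following form: if $p$ is a real polynomial of degree at most $k$ and $E\subseteq[-1,1]$ has $|E|\ge1$, then $\max_{[-1,1]}|p|\le8^k\sup_E|p|$.

**Lemma 7.** *Let $F$ be holomorphic on $\{|z|<16\}$, real on the real axis, and bounded in modulus by $1$. If $|F|\le\varepsilon$ on a set $E\subseteq[-1,1]$ with $|E|\ge1$, then $|F|\le6\varepsilon^{1/4}$ on $[-1,1]$.*

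*Proof.* We may assume $0<\varepsilon\le1$. Choose $k\geq0$ with $16^{-k-1}<\varepsilon\le16^{-k}$. By Cauchy's estimates, the Taylor polynomial of degree $k$ is within $16^{-k}$ of $F$ on $[-1,1]$. On this interval the Remez inequality gives
$$|F|\le16^{-k}+8^k\cdot2\cdot16^{-k}\le3\cdot2^{-k}\le6\varepsilon^{1/4}.\qquad∎$$

**Lemma 8.** *Let $K\subseteq\Theta$ be a compact segment, identified with an interval $J$. There are $c_1,c_2>0$ with the following property. Let $r\ge1$, and let $I\subseteq J$ be a window of length $\delta\le c_1/r$. If $\Delta(\mathbb P_s)\le\varepsilon$ on at least half of $I$, then*
$$\Delta(\mathbb P_s)\le c_2\big(\varepsilon+H_K(r)\big)^{1/4}\quad\text{for all }s\in I.$$

*Proof.* Below, $c$ denotes constants that depend only on $n$. The maps $s\mapsto\eta_v(s)$ extend to holomorphic Lipschitz maps on a complex neighbourhood of $J$. Let $s_0$ be the midpoint of $I$. If $c_1$ is small enough, then $\gamma_v(s)=\eta_v(s)-\eta_v(s_0)$ is defined and has norm at most $1/(4r)$ on the disc $|s-s_0|<8\delta$. Write $q_s$ and $\mathbb Q_s$ for the corresponding tilts of $\mathbb P_{s_0}$.

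For a measurable $g(x_a,x_b,x_C)$ with values in $[-1,1]$, define
$$F_g(s)=\int g\,\frac{q_s(x_a,x_b,x_C)\,q_s(x_C)-q_s(x_a,x_C)\,q_s(x_b,x_C)}{p_{s_0}(x_C)}\,d\mu .$$
By (4), the integrand is dominated by a fixed function with integral $2\cdot4^n$. So $F_g$ is holomorphic on the disc and bounded by $2\cdot4^n$. For real $s$ it is real, and (4) also gives
$$2^{-n}\Delta(\mathbb Q_s)\le\sup_g|F_g(s)|\le2^n\Delta(\mathbb Q_s).$$
By Lemmas 1 and 6, we have $|\Delta(\mathbb P_s)-\Delta(\mathbb Q_s)|\le cH_K(r)$ on $I$.

It follows that $|F_g|\le c(\varepsilon+H_K(r))$ on at least half of $I$. After rescaling $I$ to $[-1,1]$, Lemma 7 gives $|F_g|\le c(\varepsilon+H_K(r))^{1/4}$ on all of $I$. Take the supremum over $g$, and pass back from $\mathbb Q_s$ to $\mathbb P_s$ using $H_K(r)\le H_K(r)^{1/4}$. ∎

## 5 Gaussian–logistic networks

Theorem 2 raises the question whether the standard regression models for mixed data are also affected. Declare each vertex to be either continuous or binary, and give it the linear predictor
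$$y_v=\alpha_v+\sum_{w\in\mathrm{pa}(v)}\beta_{vw}x_w .$$
A continuous vertex has conditional law $\mathcal N(y_v,\tau_v^2)$, and a binary vertex equals $1$ with probability $\sigma(y_v)$ and $0$ otherwise. The parameter $\theta=(\alpha,\tau,\beta)$ ranges over all real $\alpha$ and $\beta$ and all positive $\tau$. We call this the *Gaussian–logistic parametrisation*. If a continuous vertex has a binary child, neither Theorem 1 nor Theorem 3 applies.

**Theorem 4.** *For every DAG and every assignment of types to its vertices, the Gaussian–logistic parametrisation is typically faithful.*

*Proof.* The joint density is positive, so no variable is a function of the others. It is continuous in $\theta$, so the unfaithful parameters are closed by Scheffé's theorem and Lemma 1.

Fix distinct $a,b\notin C$ that are $d$-connected given $C$. Let
$$q(\theta)=p_\theta(x_C)^2\operatorname{Cov}_\theta(X_a,X_b\mid X_C=x_C),\qquad\text{evaluated at }x_C=0.$$
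This is a quadratic expression in the integrals of $p_\theta$, $x_ap_\theta$, $x_bp_\theta$ and $x_ax_bp_\theta$ over the variables outside $C$.

By acyclicity, the quadratic form in the exponent of the Gaussian factors is positive definite. So $p_\theta(x)$ and each of its derivatives in $\theta$ are bounded by a constant times $e^{-c\|x\|^2}$ for some $c>0$, locally uniformly in $\theta$. Hence $q$ is smooth, and the expression defining it is continuous in $x_C$. In particular, $X_a\perp\!\!\!\perp X_b\mid X_C$ implies $q(\theta)=0$. It remains to show that $\{q=0\}$ is null.

The function $\lambda\mapsto q(\alpha,\tau,\lambda\beta)$ is analytic on $(0,\infty)$. To see this, let $\lambda$ range over a small complex neighbourhood of some $\lambda_0>0$. The real part of the quadratic form stays positive definite. Each logistic factor has the form $\sigma(\pm(\alpha_v+\lambda y))$ with $y$ real.

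- If $|y\operatorname{Im}\lambda|\le\pi/2$, this factor has modulus at most $1$.
- Otherwise $|y|$ is large, so $|\alpha_v+y\operatorname{Re}\lambda|\ge1$ and the modulus is at most $2$.

The integrands are therefore holomorphic in $\lambda$ and dominated, which proves analyticity.

Let $D_k(\theta)$ be the $k$-th derivative of this function at $\lambda=0$. At $\beta=0$ the variables are independent, and each $\beta$-derivative of $p_\theta(x)$ is $p_\theta(x)$ times a polynomial in $x$ with coefficients analytic in $(\alpha,\tau)$. So $D_k$ is analytic in $\theta$. By Lemma 10 below, some $D_k$ is not identically zero, and its zero set is then null (Mityagin, 2020).

For every $\theta$ with $D_k(\theta)\neq0$, the analytic function $\lambda\mapsto q(\alpha,\tau,\lambda\beta)$ is not identically zero on $(0,\infty)$, so it has at most countably many zeros. By Fubini's theorem, there is a $\lambda>0$ for which $\{\theta:q(\alpha,\tau,\lambda\beta)=0\}$ is null. Rescaling $\beta$ shows that $\{q=0\}$ is null. ∎

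The Gaussian noise in Theorem 4 cannot be replaced by arbitrary fixed mechanisms, even if the regression has no offset. The following elementary example resembles the failure of the Cramér–Wold theorem for a cone of directions (Bélisle et al., 1997).

**Example 2.** Let $Z$ be uniform on $\{1,2\}$, and let $X_1$ and $U$ be standard Cauchy, all independent. Put $X_2=Z(U-X_1)$, and let $Y$ be a linear Gaussian regression on $X_1$ and $X_2$. Given $Z=z$, the variable $\beta_1X_1+\beta_2X_2$ is Cauchy with scale $|\beta_1-z\beta_2|+z|\beta_2|$. For $\beta_2\ne0$, the $d$-connected variables $Z$ and $Y$ are therefore independent if and only if $\beta_1/\beta_2\ge2$.

### 5.1 Every $d$-connection appears in the Taylor series

We use a graphical reduction that goes back to Geiger and Pearl (1990).

**Lemma 9.** *Let distinct $a,b\notin C$ be $d$-connected given $C$. There is a $d$-connecting path $\pi$ and, for each collider $c$ on $\pi$, a directed path from $c$ to $C$, called its branch, with the following properties. Each branch meets $C$ only in its last vertex and meets $\pi$ only in $c$, and different branches are disjoint.*

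*Proof.* Take a $d$-connecting path with the fewest colliders, and take shortest branches.

Suppose that the branch of $c$ returns to $\pi$, first at $w$. Replace the part of $\pi$ between $c$ and $w$ by the branch. The new path is $d$-connecting, and $c$ is no longer a collider. Only $w$ can be a new collider. In that case $\pi$ left $w$ towards $c$ along an outgoing edge, so by acyclicity it had a collider strictly between $w$ and $c$, which has been removed as well. Either way the number of colliders drops, a contradiction.

Suppose next that the branches of $c$ and $c'$ meet, and let $w$ be the first common vertex along the branch of $c$. Rerouting $\pi$ through $c\to\dots\to w\leftarrow\dots\leftarrow c'$ removes at least two colliders and creates one. This is again a contradiction. ∎

**Lemma 10.** *Set all $\alpha_v$ and $\tau_v$ equal to $1$. Then $\beta\mapsto q(\alpha,\tau,\beta)$ has a non-zero Taylor series at $\beta=0$.*

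*Proof.* Take $\pi$ and its branches from Lemma 9, and set the coefficients of all other edges to zero. For a vertex $w$ on a branch, consider the last vertex of that branch. Let $L_w(y)$ be the logarithm of its density at $0$, when the linear predictor of $w$ is fixed at $1+y$. This is a smooth function of $y$ and of the branch coefficients.

*Step 1: $L_w'(0)$ and $L_w''(0)$ have non-zero Taylor series in the branch coefficients.* At the last vertex of a branch, they are minus the mean and minus the variance of its law at predictor $1$, and both are non-zero.

We proceed backwards along the branch. Let $w\to w'$ have coefficient $\varepsilon$, put $L=L_{w'}$, and let $W_y$ have the law of $X_w$ at predictor $1+y$. Then
$$L_w(y)=\log\mathbb E\,e^{L(\varepsilon W_y)}=L(0)+\varepsilon L'(0)\,\mathbb EW_y+\frac{\varepsilon^2}2\Big(L''(0)\,\mathbb EW_y^2+L'(0)^2\operatorname{Var}W_y\Big)+O(\varepsilon^3).$$

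- If $w$ is binary, the coefficients of $\varepsilon$ in $L_w'(0)$ and $L_w''(0)$ are $\sigma'(1)L'(0)$ and $\sigma''(1)L'(0)$, where $\sigma'(1)$ and $\sigma''(1)$ are non-zero.
- If $w$ is continuous, the coefficient of $\varepsilon$ in $L_w'(0)$ is $L'(0)$, and the coefficient of $\varepsilon^2$ in $L_w''(0)$ is $L''(0)$.

This completes the induction.

*Step 2: a mixed derivative along $\pi$.* Let $a=w_0,w_1,\dots,w_k=b$ be the non-colliders of $\pi$, in order, with values $z_0,\dots,z_k$. Two consecutive ones are linked either by an edge or through one collider. Let $\mathbb P_0$ be the product law under which each $z_i$ has predictor $1$.

Integrate out all other variables outside $C$. At $x_C=0$, this leaves the density $R\prod_{i=1}^k\psi_i(z_{i-1},z_i)$ with respect to $\mathbb P_0$. Here $R>0$ is a smooth function of the branch coefficients, and the factors are as follows.

- For an edge $w_{i-1}\to w_i$ with coefficient $\varepsilon$, the factor $\psi_i$ is the likelihood ratio of $z_i$ between the predictors $1+\varepsilon z_{i-1}$ and $1$. The opposite orientation is symmetric.
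- For a collider $c$ with incoming coefficients $\varepsilon$ and $\varepsilon'$, it is $\psi_i=\exp\big(L_c(\varepsilon z_{i-1}+\varepsilon'z_i)-L_c(0)\big)$.

We use the duplication trick of Ginibre (1970). Let $z$ and $z'$ be independent with law $\mathbb P_0$, and put $d_i=z_i-z_i'$ and $s_i=z_i+z_i'$. Then
$$q=\frac{R^2}2\,\mathbb E\Big[d_0d_k\prod_{i=1}^k\psi_i(z_{i-1},z_i)\,\psi_i(z'_{i-1},z'_i)\Big].$$
Differentiate once in each coefficient on $\pi$, and then set these coefficients to zero.

For an edge $w_{i-1}\to w_i$, factor $i$ of the product becomes
$$z_{i-1}z_i+z_{i-1}'z_i'-s_{i-1}\mathbb Ez_i ,$$
and symmetrically for the opposite orientation. For a collider $c$, it becomes
$$L_c''(0)(z_{i-1}z_i+z_{i-1}'z_i')+L_c'(0)^2s_{i-1}s_i .$$
Since $z_{i-1}z_i+z_{i-1}'z_i'=\frac12(d_{i-1}d_i+s_{i-1}s_i)$, in both cases the factor equals $\frac12\lambda_id_{i-1}d_i$ plus a function of $(s_{i-1},s_i)$. Here $\lambda_i=1$ for an edge and $\lambda_i=L_c''(0)$ for a collider.

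Exchanging $z_i$ with $z_i'$ preserves the law, changes the sign of $d_i$ and fixes $s_i$. So only terms in which every $d_i$ has an even power contribute to the expectation. Because of the prefactor $d_0d_k$, the only such term takes $\frac12\lambda_id_{i-1}d_i$ from every link. As $\mathbb Ed_i^2=2\operatorname{Var}z_i$, the mixed derivative equals
$$R^2\prod_{i=0}^k\operatorname{Var}(z_i)\prod_{c\text{ collider}}L_c''(0).$$
By Step 1, this is a product of functions with non-zero Taylor series in the branch coefficients. Its Taylor series is therefore non-zero, and so is that of $q$. ∎

## 6 Discussion

We have determined how far the typicality of faithfulness extends among conditional exponential families when only the tails of the sufficient statistics are restricted.

- If the $\log\log$ integral diverges, one faithful parameter implies typical faithfulness, for every graph (Theorem 3).
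- If it converges for the upper tail of an atomless covariate law, every closed set of slopes is the unfaithful set of some three-vertex chain (Theorem 2).
- Gaussian tails lie on the convergent side. Even so, Gaussian–logistic networks without offsets are typically faithful (Theorem 4).

Boeken et al. (2026) point out that topological and measure-theoretic typicality need not agree for general sets. Example 1b shows that they can disagree for faithfulness itself, in a smooth three-parameter model. There is no conflict with their nonparametric theorems, since a finite-dimensional family can meet a nowhere dense set of networks in a large part of its own parameter space.

### 6.1 Implications for constraint-based causal discovery

Consider the Gaussian chain of Example 1, with $S\ne\mathbb R$ and $\beta\in S\setminus\{0\}$. The function $h$ is not constant, and the predictor equals $\beta x$ on $(-\infty,r_*]$. So adjacent variables are dependent given every conditioning set, while $Z$ and $Y$ are marginally independent. Even with a perfect independence oracle, the PC algorithm returns $Z\to X\leftarrow Y$, and thus reverses the edge $X\to Y$. In Example 1a this happens for every slope outside $[0,\varepsilon)$. Drawing the parameters of an analytic model at random is therefore not, by itself, a safeguard against such errors.

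In the opposite direction, Theorem 4 justifies the faithfulness assumption for Gaussian–logistic networks whose parameters are drawn from a distribution with a density.

### 6.2 Concluding remarks

The functions $h$ and $o$ in Theorem 2 are smooth, but they are built from rapid oscillations, and the intercept of the regression is held fixed. We do not know the tail threshold for general networks in which every vertex has a free intercept.

The proof of Theorem 4 uses that the logistic function stays bounded in a sector around the real axis. The Poisson likelihood with logarithmic link lacks this property. We leave open whether networks that also contain Poisson regressions on unbounded parents are always typically faithful.

## References

Bélisle, C., Massé, J.-C., and Ransford, T. (1997). When is a probability measure determined by infinitely many projections? *Annals of Probability*, 25(2):767–786.

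Beurling, A. (1989). On quasianalyticity and general distributions (Stanford lectures, 1961). In *Collected Works*, Vol. 1. Birkhäuser.

Boeken, P., Forré, P., and Mooij, J. M. (2026). Are Bayesian networks typically faithful? arXiv:2410.16004, version of September 2026.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2:303–314.

Dyn'kin, E. M. (1993). The pseudoanalytic extension. *Journal d'Analyse Mathématique*, 60:45–70.

Geiger, D. and Pearl, J. (1990). On the logic of causal models. In *Uncertainty in Artificial Intelligence 4*, pages 3–14. North-Holland.

Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Communications in Mathematical Physics*, 16:310–328.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

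Lauritzen, S. (2024). Total variation convergence preserves conditional independence. *Statistics & Probability Letters*, 214:110200.

Levinson, N. (1940). *Gap and Density Theorems*. American Mathematical Society.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pages 411–418.

Mityagin, B. S. (2020). The zero set of a real analytic function. *Mathematical Notes*, 107(3):529–530.

*Nonparametric faithfulness violations due to cancellations of directed paths* (2026). Preprint, arXiv:2612.35099.

Spirtes, P., Glymour, C., and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41(2):436–463.

Vessella, S. (1999). A continuous dependence result in the analytic continuation problem. *Forum Mathematicum*, 11(6):695–703.

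Young, L. C. (1969). *Lectures on the Calculus of Variations and Optimal Control Theory*. Saunders.
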